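\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,cite}

\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\SF}{{\mathcal F}}
\newcommand{\SL}{{\mathcal L}}
\newcommand{\eigmax}{\boldsymbol{\lambda_{\rm max}}}
\newcommand{\svdmax}{\boldsymbol{\sigma_{\rm max}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lma}{Lemma}
\newtheorem{theo}{Theorem}
\newenvironment{proof}{\textbf{Proof.}}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Self-Tuning Control of Drifting Minimum-Phase Plants with SIFt-RLS: A Noise Floor Replaces Projection, Leakage, and Dead Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Adaptive Control; Self-Tuning Regulators; Directional Forgetting; Time-Varying Systems; Robustness
\end{keyword}

\begin{abstract}
This paper analyzes a self-tuning regulator whose estimator is subspace of information forgetting recursive least squares (SIFt-RLS) with normalized data.
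The regulator has no projection, leakage, dead zone, or probing input.
The plant is square and minimum phase, with unit delay, a known order bound, and an input gain in an explicit range. No bound on its other coefficients or on the disturbance is used in the design.
We show that adaptation turns an arbitrarily small noise floor into excitation of every regressor direction.
For a constant plant, all moments of the signals and estimates are then bounded under bounded disturbances of any size and sufficiently small unmodeled dynamics, provided that the disturbance has a bounded conditional density.
If the noise floor also scales with the signals, as it does under random jitter of the coefficients, then any prescribed moment stays bounded while the plant drifts and jumps through an arbitrary compact set of minimum-phase models at a sufficiently small average rate.
For a constant plant with known input gain and no unmodeled dynamics, the normalization can be removed and the disturbance can be sub-Gaussian.
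\end{abstract}

\end{frontmatter}

\section{Introduction}

A self-tuning regulator estimates a plant by recursive least squares (RLS) and applies the minimum-variance control for the current estimate \cite{AW}.
For a constant minimum-phase plant with known input gain and white noise, this regulator is stable and asymptotically optimal \cite{GC}; see \cite{Liu} for recent work on an unknown gain.
To follow a plant that changes, the estimator must forget.
Good regulation, however, produces poorly exciting data, and uniform forgetting then inflates the covariance matrix.
This conflict motivated variable-rate forgetting \cite{FKY} and directional forgetting \cite{KK,CS}.

Lai and Bernstein \cite{SIFt} extend the method of \cite{CS} to subspace of information forgetting RLS (SIFt-RLS) and give explicit covariance bounds that need no excitation.
Their stability result concerns fixed parameters without noise.
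The available guarantee for noisy data and moving parameters \cite{GF} assumes that the regressors are bounded and persistently exciting.
In a feedback loop, boundedness of the regressors is the property to be proved, and excitation cannot be assumed.
An early closed-loop analysis of a different directional forgetting rule is \cite{Campi}.

A bounded covariance does not by itself make an adaptive loop robust.
Bounded disturbances can drive the estimates to infinity \cite{Egardt}, unmodeled dynamics can destabilize the loop \cite{Rohrs}, and drift of the estimates produces bursts \cite{Anderson}.
The standard remedies change the update law.
A dead zone requires a disturbance bound \cite{Egardt}, and leakage biases the estimate \cite{IK}.
Projection requires a compact set that contains the parameters, and it underlies the robust minimum-variance regulator of \cite{PLK} and the results on time-varying plants in \cite{MG,Wen,MS}.
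Alternatively, one can supply excitation through the reference or the input \cite{NA,Giri,RY}.
It has also long been observed that bursts generate information and can restore stability \cite{Anderson,MB,RM}.

This work proves that, with normalized data, an arbitrarily small amount of randomness in the disturbance does the job of these remedies.
The rest of the disturbance may be much larger, and may be chosen by an adversary who observes the loop.
We begin by showing that the loop excites itself in every direction, even if the model order is too high (Theorem \ref{theo: excitation}).
The reason is that a new output enters both the regressor and the updated estimate, which makes the next input a quadratic function of the new noise.

Next, we prove the main result (Theorem \ref{theo: main}).
One fixed regulator stabilizes every constant minimum-phase plant in its model class, in all moments and with a margin for unmodeled dynamics.
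If the noise floor scales with the signals, then the same regulator keeps any prescribed moment bounded while the plant moves slowly on average through any compact set of such models.
The size of this set and of the disturbance affect the margins but not the tuning.
To our knowledge, no such guarantee was available for a regulator without projection, leakage, dead zone, or added excitation.

Finally, we treat SIFt-RLS exactly as published, without normalization, for a constant plant with known input gain and sub-Gaussian disturbance (Theorem \ref{theo: plain}).
Throughout, the plant is square with unit delay, an order bound is known, and the input gain lies in an explicit range.
The disturbance need not be white, have zero mean, or satisfy a positive-real condition.

Several tools are borrowed.
Normalization with fading memory follows \cite{Egardt,PLK}, and Lemma \ref{lem: energy} is the standard least squares energy inequality.
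The use of the covariance trace to control bursts comes from \cite{GC}, and the trace and determinant estimates in Appendix \ref{app: plain} resemble those for the BFGS method \cite{BN}.

\subsection{Notation and Terminology}

$\Vert\cdot\Vert$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.
We write $\eigmax$ and $\svdmax$ for the largest eigenvalue and singular value, $\preceq$ for the positive-semidefinite order, and $\Vert x\Vert_\Pi$ for $\sqrt{x^\rmT\Pi x}$.
The column $[x;y]$ stacks $x$ above $y$, and $x^{(1)}$ is the first entry of $x$.
All processes are adapted to a filtration $(\SF_k)_{k=0}^\infty$, and $\mathbf 1\{\cdot\}$ is the indicator of an event.

\section{SIFt-RLS}

We first recall SIFt-RLS in the case where $p$ outputs share one regressor, so that the estimate $\theta_k\in\BBR^{p\times n}$ is a matrix whose rows share one information matrix $R_k$.
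Let $\lambda\in(0,1)$ and let $R_0\in\BBR^{n\times n}$ be positive definite.
Given regressors $\bar\phi_k\in\BBR^n$ with $\Vert\bar\phi_k\Vert\ge1$ and measurements $\bar y_k\in\BBR^p$, define, for all $k\ge0$,
\begin{align}
\bar R_k&\triangleq R_k-(1-\lambda)\frac{R_k\bar\phi_k\bar\phi_k^\rmT R_k}{\bar\phi_k^\rmT R_k\bar\phi_k},\label{eqn: sift}\\
R_{k+1}&\triangleq\bar R_k+\bar\phi_k\bar\phi_k^\rmT,\label{eqn: R}\\
\theta_{k+1}&\triangleq\theta_k+(\bar y_k-\theta_k\bar\phi_k)\bar\phi_k^\rmT P_{k+1},\label{eqn: theta}
\end{align}
where $P_k\triangleq R_k^{-1}$.
Each row of $\theta_k$ follows the algorithm of \cite{SIFt} with threshold $\varepsilon=1$, and no regressor is truncated.
Let $\bar P_k\triangleq\bar R_k^{-1}$, $\nu\triangleq(1-\lambda)/\lambda$, and
\begin{align*}
s_k\triangleq1+\bar\phi_k^\rmT\bar P_k\bar\phi_k,\qquad
\alpha_k\triangleq\Vert\bar y_k-\theta_k\bar\phi_k\Vert^2/s_k.
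\end{align*}
We call $\alpha_k$ the \textit{dissipation}.
The matrix inversion lemma gives
\begin{align}
\bar P_k=P_k+\nu\frac{\bar\phi_k\bar\phi_k^\rmT}{\bar\phi_k^\rmT R_k\bar\phi_k},\qquad
P_{k+1}\bar\phi_k=\frac{\bar P_k\bar\phi_k}{s_k}.\label{eqn: Pbar}
\end{align}

\begin{prop}\label{prop: bounds}
Let $\bar\pi\triangleq\max\{1-\lambda,\eigmax(P_0)\}$.
Then, for all $k\ge0$, $P_k\preceq\bar\pi I_n$ and $\lambda R_k\preceq\bar R_k\preceq R_k$.
If, in addition, $\Vert\bar\phi_k\Vert^2\le\beta<\infty$ for all $k\ge0$, then
\begin{align*}
\eigmax(R_k)&\le\max\{\beta/(1-\lambda),\eigmax(R_0)\},\\
s_k&\le\bar s\triangleq1+\beta\bar\pi/\lambda.
\end{align*}
\end{prop}
\begin{proof}
See Theorem 3 of \cite{SIFt} for the bounds on $P_k$ and $R_k$.
The bounds on $\bar R_k$ follow from \eqref{eqn: sift} and the Cauchy--Schwarz inequality, and they imply the bound on $s_k$.
\end{proof}

\begin{lma}\label{lem: energy}
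For $\vartheta\in\BBR^{p\times n}$, define $V_k(\vartheta)\triangleq\tr[(\theta_k-\vartheta)R_k(\theta_k-\vartheta)^\rmT]$.
Then, for all $k\ge0$,
\begin{align}
V_{k+1}(\vartheta)\le V_k(\vartheta)-\alpha_k+\Vert\bar y_k-\vartheta\bar\phi_k\Vert^2.\label{eqn: energy}
\end{align}
\end{lma}
\begin{proof}
Let $x\triangleq(\theta_k-\vartheta)\bar\phi_k$ and $z\triangleq\bar y_k-\theta_k\bar\phi_k$.
By \eqref{eqn: Pbar}, $\bar\phi_k^\rmT P_{k+1}\bar\phi_k=1-1/s_k$.
Expanding with \eqref{eqn: R} and \eqref{eqn: theta} and using $\bar R_k\preceq R_k$ gives
\[
V_{k+1}(\vartheta)\le V_k(\vartheta)+\Vert x\Vert^2+2x^\rmT z+(1-1/s_k)\Vert z\Vert^2,
\]
which is \eqref{eqn: energy}.
\end{proof}

\section{The SIFt Self-Tuning Regulator}

The regulator chooses $u_k\in\BBR^p$ so that $y_{k+1}\in\BBR^p$ follows a deterministic reference with $\Vert r_k\Vert\le\bar r$.
Its tuning parameters are $\lambda$, $R_0$, an order $d\ge1$, a memory factor $\gamma\in(0,1)$, and a normalization level $\beta\in[1,\infty]$.

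\subsection{Regressor and Normalization}

For all $k\ge0$, define
\begin{align*}
\xi_k&\triangleq[y_k;u_{k-1};y_{k-1};\cdots;u_{k-d};y_{k-d}],\\
\phi_k&\triangleq[\xi_k;\chi_k]\in\BBR^n,\\
m_k&\triangleq\max\{1,\Vert\phi_k\Vert/\sqrt\beta\},
\end{align*}
where $n\triangleq p(2d+1)+1$, $\chi_0\triangleq1$, and
\begin{align}
\chi_{k+1}\triangleq\max\{1,\gamma\chi_k,\Vert[u_{k-d};y_{k-d}]\Vert/\sqrt\beta\}.\label{eqn: chi}
\end{align}
Note that $1\le m_k\le\Vert\phi_k\Vert$.
Until $\Vert\phi_k\Vert^2$ first exceeds $\beta$, we have $m_k=\chi_k=1$, so $\chi_k$ is the usual constant regressor for an offset.
Afterwards, $\chi_k$ keeps a fading memory of the samples that have left $\xi_k$.
By following the largest entry of $\phi_k$, we see that, for $\beta<\infty$ and $i\ge0$,
\begin{align}
\Vert\phi_{k+i}\Vert\ge\gamma^i(n\beta)^{-1/2}\Vert\phi_k\Vert.\label{eqn: memory}
\end{align}
If $i\ge d+1$, then $\chi_{k+i}$ satisfies the same lower bound.

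\subsection{Control and Update}

The initial condition $(\xi_0,\theta_0)$ is deterministic and arbitrary.
For all $k\ge0$, the control is
\begin{align}
u_k\triangleq r_{k+1}-\theta_k\phi_k,\label{eqn: control}
\end{align}
and \eqref{eqn: sift}--\eqref{eqn: theta} are run with $\bar\phi_k\triangleq\phi_k/m_k$ and $\bar y_k\triangleq(y_{k+1}-u_k)/m_k$.
Hence $1\le\Vert\bar\phi_k\Vert^2\le\beta$.
In terms of the \textit{tracking error} $e_k\triangleq y_k-r_k$ and the \textit{gain} $K_k\triangleq P_{k+1}\phi_k/m_k^2$,
\begin{align}
\theta_{k+1}=\theta_k+e_{k+1}K_k^\rmT,\qquad
\alpha_k=\frac{\Vert e_{k+1}\Vert^2}{m_k^2s_k}.\label{eqn: update}
\end{align}

\subsection{Plant and Disturbance}

For all $k\ge0$, the plant is
\begin{align}
y_{k+1}=\Gamma_k(u_k+\theta_k^*\phi_k)+v_{k+1},\label{eqn: plant}
\end{align}
where the \textit{input gain} $\Gamma_k\in\BBR^{p\times p}$ is nonsingular and $\theta^*_k$ has the form
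\[
\theta=[A_0\ \ B_1\ \ A_1\ \cdots\ B_d\ \ A_d\ \ 0_{p\times1}].
\]
We call $\theta$ \textit{minimum phase} if all roots of $\det(z^dI_p+z^{d-1}B_1+\cdots+B_d)$ lie in the open unit disk.
The plant may be unstable, and $d$ may exceed its true order.
Since $\Gamma_k$ and $\theta_k^*$ are $\SF_k$-measurable, they may depend on the history of the loop.
Consider the following conditions, each for all $k\ge0$:
\begin{enumerate}
\item[\textit{A1)}] $\theta_k^*\in\Theta$, where $\Theta$ is a compact set of minimum-phase parameters.
\item[\textit{A2)}] $\svdmax(I_p-\Gamma_k^{-1})\le\varrho$ and $\Vert v_{k+1}\Vert\le\bar w+\kappa\Vert\phi_k\Vert$.
\item[\textit{A3)}] Given $\SF_k$, $v_{k+1}$ has a density bounded by $f$.
\item[\textit{A4)}] Given $\SF_k$, $v_{k+1}/(1+\Vert\xi_k\Vert)$ has a density bounded by $f$.
\item[\textit{A5)}] For all $0\le j\le k$, $\sum_{i=j}^{k-1}\delta_i\le D+\delta(k-j)$, where $\delta_i\triangleq\Vert\theta^*_{i+1}-\theta^*_i\Vert$.
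\end{enumerate}
We call \textit{A3)} a \textit{noise floor} and \textit{A4)} a \textit{scaled noise floor}.
Note that \textit{A4)} implies \textit{A3)}, and that $f$ may be arbitrarily large.
Condition \textit{A5)} admits slow drift as well as infrequent jumps.

Define $S_k\triangleq\Vert R_k\Vert+\Vert\theta_k\Vert$ and $Z_k\triangleq\Vert\phi_k\Vert+S_k$.

\begin{defn}
Let $q\ge1$. The loop is \textbf{$q$-stable} if there exist $C>0$ and $\zeta\in(0,1)$ and, for each initial condition, $C_0>0$, such that, for all $k\ge0$,
\begin{align*}
\BBE Z_k^q\le C+C_0\zeta^k.
\end{align*}
\end{defn}

A noise floor cannot simply be omitted from the results below.
If $v_k$, $r_k$, $\xi_0$, and the last column of $\theta_0$ are zero, then $\theta_k=\theta_0$ for all $k\ge0$, and the loop is not $q$-stable.

\section{Self-Generated Excitation}

Let $N\triangleq d+3$.
Theorem \ref{theo: excitation} shows that, if the signals stay at some scale $a$ for $N$ steps, then every direction is excited at that scale with high probability.
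As a consequence, a large estimate is unlikely to stay hidden from the signals.

\begin{theo}[Self-generated excitation]\label{theo: excitation}
Let $M\ge1$ and $\epsilon>0$.
There exist $\eta>0$ and $L>0$, depending only on $M,\epsilon,p,d,\lambda,\bar\pi$, and $\bar r$, with the following property.
Let $k\ge0$, let $t\triangleq k+N-1$, and let $a\ge1$ be $\SF_k$-measurable with $\chi_t\ge a/M$.
For $i=k,\ldots,k+N$, let $G_i\in\SF_i$ be an event on which
\begin{align*}
\Vert\phi_i\Vert\le Ma,\quad\phi_i^\rmT R_i\phi_i\le Ma^2,\quad m_i\ge a/M,
\end{align*}
and on which, given $\SF_i$, $v_{i+1}/a$ has a density bounded by $M$.
Let $G\triangleq G_k\cap\cdots\cap G_{k+N}$.
Then:
\begin{enumerate}
\item For every $\SF_k$-measurable unit vector $z\in\BBR^n$,
\[
\BBP(G\cap\{|z^\rmT\phi_t|<\eta a\}\mid\SF_k)\le\epsilon.
\]
\item On the event $\{S_k>L\}$, $\BBP(G\mid\SF_k)\le\epsilon$.
\end{enumerate}
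\end{theo}
\begin{proof}
See Appendix \ref{app: excitation}.
\end{proof}

\section{Closed-Loop Stability}

This section gives the moment bounds, followed by their consequences for excitation and tracking.

\subsection{Robustness and Time-Varying Plants}

\begin{theo}\label{theo: main}
Let the tuning parameters be arbitrary with $\beta<\infty$, let $0\le\varrho<1/\sqrt{\bar s}$, and let $\Theta$, $\bar r$, and $\bar w$ be arbitrary.
There exists $\kappa_0>0$, depending only on these quantities, such that, under \textit{A1)} and \textit{A2)} with $\kappa\le\kappa_0$, the following hold:
\begin{enumerate}
\item If $\theta_k^*$ is constant and \textit{A3)} holds for some $f$, then the loop is $q$-stable for all $q\ge1$.
\item For all $q\ge1$ and $f>0$, there exists $\delta_{\max}>0$ such that, if \textit{A4)} holds and \textit{A5)} holds with $\delta\le\delta_{\max}$ and any $D\ge0$, then the loop is $q$-stable.
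\end{enumerate}
The constants $C$, $C_0$, and $\zeta$ are uniform over $\kappa\le\kappa_0$, $\delta\le\delta_{\max}$, and all plants and disturbances that satisfy the stated conditions.
\end{theo}
\begin{proof}
See Appendix \ref{app: main}.
\end{proof}

The margin $\kappa_0$ does not shrink as the noise floor weakens.
The margin $\delta_{\max}$ depends on $f$ and $q$.
Neither depends on the initial condition.

\subsection{SIFt-RLS without Normalization}

If $\beta=\infty$, then $m_k=\chi_k=1$ for all $k\ge0$, and the estimator is that of \cite{SIFt} applied to a model with an offset.

\begin{theo}\label{theo: plain}
Let $\beta=\infty$, let $\Gamma_k=I_p$, and let $\theta_k^*=\theta^*$ be constant and minimum phase.
Assume \textit{A3)}, and assume that there exists $\sigma>0$ such that, for all $0\le j\le k$,
\begin{align}
\BBE\exp\Big(\sigma^{-2}\sum_{i=j+1}^k\Vert v_i\Vert^2\Big)\le\exp(k-j).\label{eqn: subgaussian}
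\end{align}
Then, for all $\lambda\in(0,1)$ and $q\ge1$, the loop is $q$-stable.
\end{theo}
\begin{proof}
See Appendix \ref{app: plain}.
\end{proof}

These conditions admit the sum of a bounded predictable sequence and a stable Gaussian ARMA process with nonsingular innovations.

\subsection{Excitation and Tracking}

If $r_k=0$ and $d$ exceeds the true order, then the ideal minimum-variance control confines $\xi_k$ to a proper subspace.
Corollary \ref{cor: PE} shows that the adaptive control does not.

\begin{cor}\label{cor: PE}
Under the assumptions of either statement of Theorem \ref{theo: main}, or of Theorem \ref{theo: plain}, for each initial condition there exists $c>0$ such that $\BBE[\phi_t\phi_t^\rmT]\succeq cI_n$ for all $t\ge N-1$.
\end{cor}
\begin{proof}
By Markov's inequality, there exists $M_0\ge1$ such that the events $G_i\triangleq\{Z_i\le M_0\}$ satisfy $\BBP(G_k\cap\cdots\cap G_{k+N})\ge1/2$ for all $k\ge0$.
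Theorem \ref{theo: excitation} with $a=1$, $M=\max\{M_0^3,f\}$, and $\epsilon=1/4$ gives $\BBP(|z^\rmT\phi_t|\ge\eta)\ge1/4$ for every unit vector $z$.
\end{proof}

\begin{cor}\label{cor: tracking}
Consider statement \textit{(2)} of Theorem \ref{theo: main} with $q=2$ and $\Gamma_k=I_p$.
There exists $c>0$, independent of $\delta\le\delta_{\max}$, such that
\begin{align*}
\limsup_{k\to\infty}\frac1k\sum_{i=0}^{k-1}\BBE\frac{\Vert e_{i+1}\Vert^2-\bar s\Vert v_{i+1}\Vert^2}{m_i^2}\le c\sqrt\delta.
\end{align*}
\end{cor}
\begin{proof}
Since $R_i$ is bounded, Lemma \ref{lem: energy} gives
\begin{align*}
V_{i+1}(\theta^*_{i+1})\le{}&V_i(\theta^*_i)-\alpha_i+\Vert v_{i+1}\Vert^2/m_i^2\\
&+c\,\delta_i(1+\Vert\theta_{i+1}\Vert).
\end{align*}
Sum over $i$ and use $\Vert e_{i+1}\Vert^2/m_i^2\le\bar s\alpha_i$.
Since $\delta_i$ is bounded, \textit{A5)} bounds the limiting average of $\delta_i^2$ by a multiple of $\delta$.
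The Cauchy--Schwarz inequality and $2$-stability then bound the last term.
\end{proof}

If $(v_k)$ is a martingale difference sequence, then $\BBE[\Vert e_{i+1}\Vert^2/m_i^2]\ge\BBE[\Vert v_{i+1}\Vert^2/m_i^2]$.
Up to the drift term, the normalized tracking error is thus within the factor $\bar s$ of this lower bound.

\section{Examples}

First, let $\lambda=0.999$, $\beta=100$, and $R_0=1000I_n$.
Then $\bar s<1.101$, and $\varrho=0.95$ is admissible.
For $p=1$, the unknown gain $\Gamma_k$ may therefore vary arbitrarily fast in $[0.52,20]$.
If instead $\beta=1$ and $R_0=I_n/(1-\lambda)$, then $R_k=R_0$ for all $k\ge0$.
Hence Theorem \ref{theo: main} also covers the normalized gradient update of \cite{GRC}, applied to the regressor $\phi_k$ with step size $1-\lambda$.

Next, suppose that the coefficients jitter, so that
\[
v_{k+1}=\eta_0H_{k+1}[\xi_k;1]+b_k,
\]
where $\eta_0>0$ and the entries of $H_{k+1}$ are uniform on $[-1,1]$, independent of each other and of $\SF_k$.
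Let $b_k$ be any $\SF_k$-measurable vector with $\Vert b_k\Vert\le\bar w+\kappa'\Vert\phi_k\Vert$.
Then \textit{A4)} holds with $f=(\sqrt n/\eta_0)^p$, and the disturbance bound in \textit{A2)} holds with $\kappa=\kappa'+\eta_0\sqrt{pn}$.
Since $\kappa_0$ does not depend on $f$, Theorem \ref{theo: main} applies for all sufficiently small $\eta_0$ and $\kappa'$.

The term $b_k$ can contain small nonlinearities of linear growth and small, fast variations of the coefficients.
By \eqref{eqn: memory}, it can also contain unmodeled dynamics of any order, driven by $\xi_k$, whose impulse response is bounded by a small multiple of $\gamma_0^i$ with $\gamma_0<\gamma$.

\section{Conclusion}

This work carries the covariance bounds of SIFt-RLS into closed loop.
The key step is that adaptation converts a noise floor into excitation of all directions.
For minimum-phase plants with unit delay, this replaces projection, leakage, and dead zones, and with a scaled noise floor it allows the plant to move slowly through any compact set of models.

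The margins $\kappa_0$ and $\delta_{\max}$ obtained from the proofs are conservative, and we have not shown that \textit{A4)} is necessary for drifting plants.
Longer delays and nonminimum-phase plants are not covered.
Another open question is whether Corollary \ref{cor: tracking} holds for the tracking error without normalization.

\appendix

\section{Useful Lemmas}

\begin{lma}\label{lem: sublevel}
Let $Q\colon\BBR^p\to\BBR$ be a polynomial of degree $l\in\{1,2,3\}$ whose homogeneous part of degree $l$ has magnitude at least $b>0$ at some unit vector.
Then, for all $M,x>0$, the set $\{Y:\Vert Y\Vert\le M,\ |Q(Y)|\le x\}$ has volume at most $6(2M)^{p-1}(x/b)^{1/l}$.
\end{lma}
\begin{proof}
On each line parallel to that unit vector, $Q$ has degree $l$ and a leading coefficient of magnitude at least $b$.
Hence $|Q|\le x$ only within distance $(x/b)^{1/l}$ of the real part of one of its $l$ roots.
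Now apply Fubini's theorem.
\end{proof}

\begin{lma}\label{lem: count}
For all $i\ge0$, let $E_i\in\SF_{i+N}$ satisfy $\BBP(E_i\mid\SF_i)\le\epsilon$, and define $F_{j,k}\triangleq\sum_{i=j}^{k-1}\mathbf 1\{E_i\}$.
Then, for all $b>0$,
\[
\BBE\exp(bF_{j,k})\le(1+\epsilon\exp(bN))^{k-j}.
\]
\end{lma}
\begin{proof}
Split the sum by the residue of $i$ modulo $N$.
For each partial sum $F'$, successive conditioning gives $\BBE\exp(bNF')\le(1+\epsilon\exp(bN))^{k-j}$.
Now apply H\"older's inequality to the $N$ partial sums.
\end{proof}

\begin{lma}\label{lem: amplitude}
Assume \textit{A1)} and $\svdmax(\Gamma_k^{-1})\le2$.
There exist $g\in(0,1)$ and $c>0$, depending only on $\Theta$, $\gamma$, and $\bar r$, and a process with $\Vert\phi_k\Vert\le X_k\le c\Vert\phi_k\Vert$, such that, for all $k\ge0$,
\begin{align}
\log\frac{X_{k+1}}{X_k}\le-g+c\delta_k+c\,\frac{1+\Vert e_{k+1}\Vert+\Vert v_{k+1}\Vert}{\Vert\phi_k\Vert}.\label{eqn: amplitude}
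\end{align}
\end{lma}
\begin{proof}
By \eqref{eqn: plant},
\begin{align}
u_k=\Gamma_k^{-1}(y_{k+1}-v_{k+1})-\theta_k^*\phi_k.\label{eqn: inverse}
\end{align}
Since the last column of $\theta^*_k$ is zero, it follows that
\[
\xi_{k+1}=\mathcal A(\theta_k^*)\xi_k+[y_{k+1};\Gamma_k^{-1}(y_{k+1}-v_{k+1});0],
\]
where $\mathcal A(\theta)$ is affine in $\theta$.
With the outputs and the inputs grouped, $\mathcal A(\theta)$ is block triangular.
One diagonal block is a nilpotent shift, and the other is the companion matrix of $z^dI_p+z^{d-1}B_1+\cdots+B_d$.
Hence $\mathcal A(\theta)$ is Schur stable on $\Theta$.

Let $\Pi(\theta)\succeq I$ solve $\Pi=\mathcal A^\rmT\Pi\mathcal A+I$.
This solution is smooth near $\Theta$, so it is bounded and Lipschitz on $\Theta$.
Thus there exists $\gamma_1\in(0,1)$ such that $\Vert\mathcal A(\theta)\xi\Vert_{\Pi(\theta)}\le\gamma_1\Vert\xi\Vert_{\Pi(\theta)}$ on $\Theta$.
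Define
\[
X_k\triangleq\chi_k+\frac{2}{1-\gamma_1}\Vert\xi_k\Vert_{\Pi(\theta_k^*)}
\]
and $g\triangleq\min\{1-\gamma,(1-\gamma_1)/2\}$.
By \eqref{eqn: chi}, $\chi_{k+1}\le1+\gamma\chi_k+\Vert\xi_k\Vert$.
Therefore,
\[
\frac{X_{k+1}}{1+c\delta_k}\le(1-g)X_k+c(1+\Vert e_{k+1}\Vert+\Vert v_{k+1}\Vert),
\]
where the factor $1+c\delta_k$ accounts for the change of $\Pi$.
Divide by $X_k$ and use $\log(1+x)\le x$.
\end{proof}

\section{Proof of Theorem \ref{theo: excitation}}\label{app: excitation}

In this section, $c$ denotes constants that depend only on $M,p,d,\lambda,\bar\pi$, and $\bar r$, and $x\in(0,1)$.
For $k<i\le t$, let $Y_i\triangleq y_i/a$.
On $G_{i-1}$, the density of $Y_i$ given $\SF_{i-1}$ is bounded by $M$, and on $G_i$, $\Vert Y_i\Vert\le M$.
Hence, if $Q$ has $\SF_{i-1}$-measurable coefficients, then, wherever $Q$ satisfies the hypothesis of Lemma \ref{lem: sublevel},
\begin{align}
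\BBP(G\cap\{|Q(Y_i)|\le x\}\mid\SF_{i-1})\le c(x/b)^{1/l}.\label{eqn: small ball}
\end{align}
Note that $R_i$, $K_{i-1}$, $\theta_{i-1}$, and all blocks of $\phi_i$ other than $y_i$ are $\SF_{i-1}$-measurable.
We first prove two claims.

\textbf{\textit{Claim 1:}} \textit{For $k<i\le t$,}
\[
\BBP(G\cap\{a|K_i^{(1)}|\le x\}\mid\SF_k)\le cx^{1/3}.
\]

\textbf{\textit{Proof of Claim 1:}}
Let $\psi\triangleq\phi_i/a$. By \eqref{eqn: Pbar},
\begin{align*}
Q&\triangleq(\bar P_i\psi)^{(1)}\,\psi^\rmT R_i\psi\\
&=(P_i\psi)^{(1)}\,\psi^\rmT R_i\psi+\nu\psi^{(1)}\Vert\psi\Vert^2.
\end{align*}
This is a cubic polynomial in $Y_i$.
At the first coordinate vector, its cubic part equals $(P_i)_{11}(R_i)_{11}+\nu\ge\nu$.
Also by \eqref{eqn: Pbar},
\[
aK_i=\frac{\bar P_i\psi}{m_i^2/a^2+\psi^\rmT\bar P_i\psi}.
\]
On $G_i$, the denominator is at most $M^2(1+\bar\pi/\lambda)$ and $\psi^\rmT R_i\psi\le M$, so $|Q|\le ca|K_i^{(1)}|$.
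The claim follows from \eqref{eqn: small ball}. \hfill$\square$

\textbf{\textit{Claim 2:}} \textit{Let $k+2\le i\le t$, let $z'\in\BBR^p$ be an $\SF_k$-measurable unit vector, and let $Q_1$ be affine with $\SF_{i-1}$-measurable coefficients. Then}
\[
\BBP(G\cap\{|z'^{\rmT}u_i/a+Q_1(Y_i)|\le x\}\mid\SF_k)\le cx^{1/5}.
\]

\textbf{\textit{Proof of Claim 2:}}
By \eqref{eqn: control} and \eqref{eqn: update},
\[
u_i=r_{i+1}-\theta_{i-1}\phi_i-(y_i-r_i)K_{i-1}^\rmT\phi_i.
\]
Let $K'$ consist of the first $p$ entries of $aK_{i-1}$.
Then $z'^{\rmT}u_i/a+Q_1(Y_i)$ is a polynomial in $Y_i$ with quadratic part $-(z'^{\rmT}Y_i)(K'^{\rmT}Y_i)$.
At a unit vector that bisects the smaller angle between the lines spanned by $z'$ and $K'$, this part has magnitude at least $\Vert K'\Vert/2$.
On $\{\Vert K'\Vert>x^{3/5}\}\in\SF_{i-1}$, \eqref{eqn: small ball} therefore gives the bound $cx^{1/5}$.
By Claim 1, $G\cap\{\Vert K'\Vert\le x^{3/5}\}$ also has conditional probability at most $cx^{1/5}$. \hfill$\square$

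We now prove statement \textit{(1)}.
Let $J\triangleq2d+1$, and list the blocks of $\phi_t$ from oldest to newest as
\[
(\psi_0,\ldots,\psi_J)\triangleq(\chi_t,y_{t-d},u_{t-d},\ldots,y_{t-1},u_{t-1},y_t).
\]
Here $t-d=k+2$, and $\chi_t$ is $\SF_{k+1}$-measurable.
Let $z_0,\ldots,z_J$ be the matching blocks of $z$, and let $j$ be the first index that maximizes $x^{-j}\Vert z_j\Vert$.
Then $j$ is $\SF_k$-measurable, $\Vert z_j\Vert\ge x^J/\sqrt{J+1}$, and $\Vert z_l\Vert\le x\Vert z_j\Vert$ for all $l>j$.
Set $\eta\triangleq x^{J+1}/\sqrt{J+1}$.
On $G\cap\{|z^\rmT\phi_t|<\eta a\}$, it follows that
\begin{align}
\frac{1}{a\Vert z_j\Vert}\Big|\sum_{l=0}^jz_l^\rmT\psi_l\Big|<(1+JM)x.\label{eqn: leading}
\end{align}
Take $x$ such that $(1+JM)x<1/M$.
If $j=0$, then \eqref{eqn: leading} contradicts $\chi_t\ge a/M$.
If $\psi_j=y_i$, then the earlier blocks are $\SF_{i-1}$-measurable, and \eqref{eqn: small ball} applies with degree $1$ and $b=1$.
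If $\psi_j=u_i$, then the earlier blocks contribute an affine function of $Y_i$, and Claim 2 applies.
In each case, the conditional probability is at most $cx^{1/5}$, which is at most $\epsilon$ for small $x$.

Next, we prove statement \textit{(2)}.
By Proposition \ref{prop: bounds}, $R_t\succeq\lambda^NR_k$, so $\Vert R_k^{1/2}\phi_t\Vert\le ca$ on $G$.
Furthermore, on $G$ and for $k\le i<t$, we have $\Vert e_{i+1}\Vert\le(M+\bar r)a$ and $\Vert K_i\Vert\le\bar\pi M^3/a$.
Hence $\Vert\theta_t-\theta_k\Vert\le c$.
Since $u_t$ is a block of $\phi_{k+N}$, \eqref{eqn: control} gives $\Vert\theta_t\phi_t\Vert\le(M+\bar r)a$.
Thus the matrix $\Xi\triangleq[R_k^{1/2};\theta_k]$ satisfies $\Vert\Xi\phi_t\Vert\le ca$ on $G$.

Let $z^\rmT$ be the first longest row of $\Xi$, scaled to unit length.
On $G\cap\{|z^\rmT\phi_t|\ge\eta a\}$, every row of $\Xi$ has norm at most $c/\eta$, so $S_k$ is at most a constant $L$.
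Therefore $G\cap\{S_k>L\}\subset G\cap\{|z^\rmT\phi_t|<\eta a\}$, and statement \textit{(1)} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{theo: main}}\label{app: main}

We prove both statements together.
Let $\mu_i\triangleq1$ and $D=\delta=0$ for statement \textit{(1)}, and let $\mu_i\triangleq1+\Vert\xi_i\Vert$ for statement \textit{(2)}.
In both cases, $1\le\mu_i\le2\Vert\phi_i\Vert$, and the density of $v_{i+1}/\mu_i$ given $\SF_i$ is bounded by $f$.
In this section, $c$, $c_0$, and $c_1$ depend only on the tuning parameters, $\Theta$, $\bar r$, $\varrho$, and $\bar w$.

\textit{Step 1: A one-step inequality.}
The threshold $L$ is chosen in Step 2.
Define a comparison parameter that is frozen while the estimate is large, by $\vartheta_0\triangleq\theta_0^*$ and
\[
\vartheta_i\triangleq\begin{cases}\theta_i^*,&S_i\le L,\\ \vartheta_{i-1},&S_i>L.\end{cases}
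\]
In both cases, $\Vert(\theta_i^*-\vartheta_i)\phi_i\Vert\le c\mu_i\mathbf 1\{S_i>L\}$.
Define
\[
\rho_i\triangleq\frac{1+\mu_i^2\mathbf 1\{S_i>L\}}{\Vert\phi_i\Vert^2}\le5.
\]
By \eqref{eqn: inverse}, the vector $m_i(\bar y_i-\vartheta_i\bar\phi_i)$ equals
\[
(I_p-\Gamma_i^{-1})(e_{i+1}+r_{i+1})+\Gamma_i^{-1}v_{i+1}+(\theta_i^*-\vartheta_i)\phi_i.
\]
Choose $b\in(0,1)$ such that $\varrho\sqrt{\bar s}\le1-b$.
Since $\Vert e_{i+1}\Vert/m_i\le\sqrt{\bar s\alpha_i}$ and $1/m_i\le\sqrt\beta/\Vert\phi_i\Vert$, \textit{A2)} gives
\[
\Vert\bar y_i-\vartheta_i\bar\phi_i\Vert\le(1-b)\sqrt{\alpha_i}+c(\kappa+\sqrt{\rho_i}).
\]
Using $(x+y)^2\le x^2/(1-b)+y^2/b$ in Lemma \ref{lem: energy} yields
\begin{align}
V_{i+1}(\vartheta_i)\le V_i(\vartheta_i)-b\alpha_i+c(\kappa^2+\rho_i).\label{eqn: V step}
\end{align}
Moreover, $\vartheta_{i+1}\ne\vartheta_i$ only if $S_{i+1}\le L$, so
\begin{align}
V_{i+1}(\vartheta_{i+1})\le V_{i+1}(\vartheta_i)+2L(L+c)\Vert\vartheta_{i+1}-\vartheta_i\Vert.\label{eqn: V jump}
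\end{align}
Next, $\Vert e_{i+1}\Vert/\Vert\phi_i\Vert\le\sqrt{\bar s\alpha_i}$, so Lemma \ref{lem: amplitude} and Young's inequality give
\begin{align}
\log(X_{i+1}/X_i)\le-g/2+c_0(\alpha_i+\kappa^2+\rho_i+\delta_i).\label{eqn: X step}
\end{align}
Define $\SL_i\triangleq\log X_i+(c_0+1)V_i(\vartheta_i)/b$.
Combining \eqref{eqn: V step}--\eqref{eqn: X step}, we obtain
\begin{align}
\SL_{i+1}\le{}&\SL_i-g/2-\alpha_i+c_1(\kappa^2+\rho_i)\nonumber\\
&+C_L(\delta_i+\Vert\vartheta_{i+1}-\vartheta_i\Vert),\label{eqn: L step}
\end{align}
where only $C_L$ depends on $L$.
Fix $\kappa_0\in(0,1]$ and $h\ge1$ such that $c_1(\kappa_0^2+2/h^2)\le g/4$, and let $\bar\alpha\triangleq5c_1N$.

\textit{Step 2: Large estimates cause dissipation.}
Call step $i$ \textit{exposed} if $S_i>L$ and $\Vert\phi_i\Vert\le h\mu_i$.
Let $E_i\in\SF_{i+N}$ be the event that $i$ is exposed and $\alpha_i,\ldots,\alpha_{i+N-1}\le\bar\alpha$.
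Choose $\epsilon>0$ such that
\begin{align}
1+2\epsilon\exp(5qc_1N)\le\exp(qg/16),\label{eqn: epsilon}
\end{align}
and then $x\in(0,1)$ such that $Nf(2x)^p\le\epsilon$.

For every $l\ge0$, $\BBP(\mu_{l+1}<x\mu_l\mid\SF_l)\le f(2x)^p$.
Indeed, the event is empty if $\mu_l\equiv1$, and otherwise it implies $\Vert y_{l+1}\Vert<x\mu_l$.
Hence, given $\SF_i$ and with probability at least $1-\epsilon$, $\mu_l\ge x^N\mu_i$ for $l=i,\ldots,i+N$.

For these $l$, let $G_l\in\SF_l$ be the event that
\[
\Vert\phi_i\Vert\le h\mu_i,\quad\mu_l\ge x^N\mu_i,\quad\alpha_i,\ldots,\alpha_{l-1}\le\bar\alpha.
\]
We verify the hypotheses of Theorem \ref{theo: excitation} with $a\triangleq\Vert\phi_i\Vert$.
On $G_l$, the ratio $\Vert\phi_l\Vert/a$ is bounded by \eqref{eqn: X step}, because $\Theta$ is bounded.
Proposition \ref{prop: bounds} then bounds $\phi_l^\rmT R_l\phi_l/a^2$.
The lower bounds on $m_l/a$ and $\chi_{i+N-1}/a$ follow from \eqref{eqn: memory} and the sentence after it.
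Finally, the density of $v_{l+1}/a$ given $\SF_l$ is at most $f(a/\mu_l)^p\le f(h/x^N)^p$.

These bounds give a value of $M$ that does not depend on $L$.
Let $L$ be given by Theorem \ref{theo: excitation}.
Then $\BBP(E_i\mid\SF_i)\le2\epsilon$.
Define $F_{j,k}$ as in Lemma \ref{lem: count}, and set $\delta_{\max}\triangleq g/(16C_L)$.

\textit{Step 3: Summation.}
Fix $k\ge0$.
Let $j$ be the last step in $\{0,\ldots,k\}$ with $S_j\le L$ and $\Vert\phi_j\Vert\le h$, or $j=0$ if there is none.
Let $\ell\triangleq k-j$.
Since $\vartheta_j=\theta_j^*$, the triangle inequality gives
\[
\sum_{i=j}^{k-1}\Vert\vartheta_{i+1}-\vartheta_i\Vert\le\sum_{i=j}^{k-1}\delta_i\le D+\delta\ell.
\]
Suppose that $j<i<k$ and $i$ is not exposed.
Then either $\Vert\phi_i\Vert>h\mu_i$, or $S_i\le L$ and hence $\Vert\phi_i\Vert>h$.
In both cases, $\rho_i\le2/h^2$.
Let $H$ be the number of exposed steps in $\{j,\ldots,k-1\}$.
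Summing \eqref{eqn: L step} gives
\[
\SL_k\le\SL_j-\frac{g\ell}{8}-\sum_{i=j}^{k-1}\alpha_i+5c_1(1+H)+2C_LD.
\]
If $i\le k-N$ is exposed, then either $E_i$ occurs or one of $\alpha_i,\ldots,\alpha_{i+N-1}$ exceeds $\bar\alpha$.
Therefore,
\[
H\le N+F_{j,k}+\frac N{\bar\alpha}\sum_{i=j}^{k-1}\alpha_i.
\]
By the choice of $\bar\alpha$, the dissipation terms cancel, and
\[
\SL_k\le\SL_j-g\ell/8+5c_1(1+N+F_{j,k})+2C_LD.
\]
If $j\ge1$, then $\SL_j$ has a deterministic bound that does not depend on the initial condition.
Multiply by $q$, exponentiate, and sum over the possible values of $j$.
Lemma \ref{lem: count} and \eqref{eqn: epsilon} then give constants $C'$ and $C_0'$, with only $C_0'$ depending on the initial condition, such that
\[
\BBE\exp(q\SL_k)\le C'\sum_{\ell=0}^\infty\exp\Big(\!-\frac{qg\ell}{16}\Big)+C_0'\exp\Big(\!-\frac{qgk}{16}\Big).
\]
Finally, $1\le\Vert\phi_k\Vert\le X_k$, $\Vert R_k\Vert\le c$, and $\Vert\theta_k-\vartheta_k\Vert^2\le\bar\pi V_k(\vartheta_k)$.
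Hence $Z_k\le c\exp(\SL_k)$, and the loop is $q$-stable. \hfill$\blacksquare$

\section{Proof of Theorem \ref{theo: plain}}\label{app: plain}

Without normalization, neither $R_k$ nor $s_k$ has an a priori upper bound.
The following lemma takes the place of these bounds.
Its first inequality relies on forgetting only in the information subspace.

\begin{lma}\label{lem: trace}
Let $\beta=\infty$, let $\Lambda\ge1$, and define $\tau_k\triangleq s_k/\Vert\phi_k\Vert^2$ and $\Psi_k\triangleq\log\det(I_n+R_k/\Lambda)$.
Then, for all $k\ge0$,
\begin{align}
\lambda\tau_k&\le\tr P_k-\tr P_{k+1}+2/\Vert\phi_k\Vert^2,\label{eqn: trace}\\
\det R_{k+1}&=\lambda s_k\det R_k,\label{eqn: det}\\
\Psi_{k+1}-\Psi_k&\le\min\{\log s_k,\Vert\phi_k\Vert^2/\Lambda\}\nonumber\\
&\quad-\tfrac{1-\lambda}2\mathbf 1\{\phi_k^\rmT R_k\phi_k>2\Lambda\Vert\phi_k\Vert^2\}.\label{eqn: Psi}
\end{align}
\end{lma}
\begin{proof}
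We omit the index $k$.
Let $t\triangleq\Vert\phi\Vert^2$, $x\triangleq\phi^\rmT\bar P\phi/t$, and $y\triangleq t/(\phi^\rmT R\phi)$.
By the Cauchy--Schwarz inequality, $\phi^\rmT P\phi/t\ge y$.
Hence \eqref{eqn: Pbar} gives $x\ge y/\lambda$ and
\[
\tr\bar P=\tr P+\nu y\le\tr P+(1-\lambda)x.
\]
The update \eqref{eqn: R} lowers the trace by
\[
\Vert\bar P\phi\Vert^2/s\ge x^2t/(1+xt)\ge x-1/t.
\]
Since $\tau=x+1/t$, \eqref{eqn: trace} follows.

The determinant formula for a rank-one update gives \eqref{eqn: det}.
It also shows that \eqref{eqn: sift} multiplies $\det(\Lambda I_n+R)$ by
\[
1-(1-\lambda)\frac{\phi^\rmT R(\Lambda I_n+R)^{-1}R\phi}{\phi^\rmT R\phi}\le1.
\]
Since $R(\Lambda I_n+R)^{-1}R\succeq R-\Lambda I_n$, the fraction is at least $1/2$ if $\phi^\rmT R\phi>2\Lambda t$.
The update \eqref{eqn: R} then multiplies the determinant by $1+\phi^\rmT(\Lambda I_n+\bar R)^{-1}\phi\le\min\{s,1+t/\Lambda\}$.
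This proves \eqref{eqn: Psi}.
\end{proof}

We now prove Theorem \ref{theo: plain}.
The number $h\ge1$ is chosen in Step 3.
Here, $c$ and $c_2$ depend only on the tuning parameters, $\theta^*$, and $\bar r$.
Define
\begin{align*}
\omega_i&\triangleq1+\Vert v_{i+1}\Vert^2+\alpha_i,\qquad
\Omega_{j,k}\triangleq\sum_{i=j}^{k-1}\omega_i,\\
W_{j,k}&\triangleq\sum_{i=j}^{k-1}(1+\Vert v_{i+1}\Vert^2).
\end{align*}
By Lemma \ref{lem: energy},
\begin{align}
k-j\le\Omega_{j,k}\le V_j(\theta^*)+2W_{j,k}.\label{eqn: budget}
\end{align}

\textit{Step 1: The size of one burst.}
Since $s_i\ge1$, the fraction in \eqref{eqn: amplitude} is at most $\sqrt{3\omega_i\tau_i}\le\omega_i/h+h\tau_i$.
Suppose that $\Vert\phi_i\Vert>h$ for all $j<i<k$.
Summing \eqref{eqn: trace} gives
\[
\lambda\sum_{i=j}^{k-1}\tau_i\le n\bar\pi+2+2(k-j)/h^2.
\]
Summing \eqref{eqn: amplitude} therefore gives $c_2\ge1$ such that
\begin{align}
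\log\frac{\Vert\phi_k\Vert}{\Vert\phi_j\Vert}+g(k-j)\le c_2(h+\Omega_{j,k}/h).\label{eqn: burst}
\end{align}

\textit{Step 2: Most steps are quiet.}
Define $M_1\triangleq h^2\exp(2c_2h)$ and $\Lambda\triangleq hM_1^2$.
Call step $i$ \textit{quiet} if $\Vert\phi_i\Vert\le M_1$ and $\phi_i^\rmT R_i\phi_i\le2\Lambda\Vert\phi_i\Vert^2$.

Let $j\le k$ be arbitrary.
A \textit{run} is a maximal set $I$ of consecutive steps in $\{j,\ldots,k\}$ with $\Vert\phi_i\Vert>h$.
For a run $I$, let $i_0\triangleq\max\{j,\min I-1\}$ and
\[
b_I\triangleq c_2\Omega_{i_0,\max I}/h+\mathbf 1\{j\in I\}\log\Vert\phi_j\Vert.
\]
The sums $\Omega_{i_0,\max I}$ of different runs have no common terms, so $\sum_Ib_I\le\log Z_j+c_2\Omega_{j,k}/h$.
By \eqref{eqn: burst}, for all $i\in I$,
\begin{align}
\log\Vert\phi_i\Vert+g(i-i_0)\le\tfrac12\log M_1+b_I.\label{eqn: run}
\end{align}
In particular, $\Vert\phi_i\Vert\le M_1Z_j\exp(c_2\Omega_{j,k}/h)$ for all $j\le i\le k$.
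Using this in $R_{i+1}\preceq R_i+\phi_i\phi_i^\rmT$ and in \eqref{eqn: update} gives
\begin{align}
Z_k\le c(k-j+1)M_1^2Z_j^2\exp(2c_2\Omega_{j,k}/h).\label{eqn: Z}
\end{align}

Call a run \textit{tall} if $\Vert\phi_i\Vert>M_1$ at one of its steps.
For a tall run, \eqref{eqn: run} implies $b_I\ge\frac12\log M_1\ge1$.
It follows that $|I|\le cb_I$ and that $\log\Vert\phi_i\Vert\le2b_I$ on $I$.
Since $I_n\preceq\bar\pi R_{\min I}$,
\[
R_{\max I+1}\preceq(1+\bar\pi|I|\exp(4b_I))R_{\min I}.
\]
Hence \eqref{eqn: det} gives $\sum_{i\in I}\log s_i\le cb_I$.

Now sum \eqref{eqn: Psi} over $i=j,\ldots,k$.
Use $\log s_i$ on the tall runs and $\Vert\phi_i\Vert^2/\Lambda\le1/h$ elsewhere.
Since $\Psi_{k+1}\ge0$ and $\Psi_j\le n\log Z_j$, the number $B_{j,k}$ of steps in $\{j,\ldots,k\}$ that are not quiet satisfies
\begin{align}
B_{j,k}\le c(1+\log Z_j+\Omega_{j,k}/h).\label{eqn: not quiet}
\end{align}

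\textit{Step 3: Summation.}
Let $\epsilon>0$, and apply Theorem \ref{theo: excitation} with $a=1$, $M=\max\{2\Lambda M_1^2,f\}$, and $G_i$ the event that step $i$ is quiet.
With the resulting $L$, let $E_i$ be the event that $S_i>L$ and steps $i,\ldots,i+N$ are quiet.
Then $\BBP(E_i\mid\SF_i)\le\epsilon$.
Define $F_{j,k}$ as in Lemma \ref{lem: count}.

Fix $k\ge0$.
Let $j$ be the last step in $\{0,\ldots,k\}$ with $S_j\le L$ and $\Vert\phi_j\Vert\le M_1$, or $j=0$ if there is none, and let $\ell\triangleq k-j$.
If $j<i\le k-N$, then either $E_i$ occurs or one of the steps $i,\ldots,i+N$ is not quiet.
Therefore,
\[
\ell\le N+F_{j,k}+(N+1)B_{j,k}.
\]
Combining this with \eqref{eqn: budget}, \eqref{eqn: Z}, \eqref{eqn: not quiet}, and $\ell+1\le\exp(\ell)$ yields
\begin{align}
Z_k^q\le C_j'\exp\big(-\ell+c_3F_{j,k}+c_3W_{j,k}/h\big).\label{eqn: final}
\end{align}
Here, $c_3\ge1$ depends on $q$ but not on $h$ or $\epsilon$.
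The constant $C_j'$ is deterministic.
For $j\ge1$, it depends on neither $j$ nor the initial condition, because $Z_j\le L+M_1$.

Choose $h\triangleq4c_3(1+\sigma^2)$.
For each fixed $j$, \eqref{eqn: subgaussian} and Jensen's inequality give $\BBE\exp(2c_3W_{j,k}/h)\le\exp(\ell/2)$.
By Lemma \ref{lem: count}, $\epsilon$ can be chosen such that also $\BBE\exp(2c_3F_{j,k})\le\exp(\ell/2)$.
Summing \eqref{eqn: final} over the possible values of $j$ and applying the Cauchy--Schwarz inequality gives
\[
\BBE Z_k^q\le C_1'\sum_{\ell=0}^\infty\exp(-\ell/2)+C_0'\exp(-k/2).
\]
Hence the loop is $q$-stable. \hfill$\blacksquare$

\end{document}
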